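\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sums Need Polynomial Time in Anonymous Gossip with Short Messages, Unknown Network Size, and Adaptive Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When nodes have no identities and no bound on their number $n$, averaging yields only the normalized value of a separable function. Mosk-Aoyama and Shah showed that private randomness recovers the actual value, to constant accuracy, in the time needed to spread a rumor. This paper shows that no algorithm with short messages can keep that speed under adaptive faults. The setting is synchronous push and pull gossip with uniformly random calls on the complete graph.

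The main theorem states that an adversary can make a sufficiently large network reproduce the outputs of a fault-free network of $n$ nodes. Consequently, an algorithm with $b$-bit messages in which most nodes commit to a constant-factor estimate of a sum needs time $\Omega(\sqrt{n}/b)$ if any constant fraction of the nodes can be corrupted adaptively. It needs time $\Omega(n/(b\log n)^2)$ if a constant fraction of each node's receptions can be altered as well. When estimates may be revised forever, $O(\log n)$-bit messages still force time $n^{\Omega(1)}$.

For bounded terms, the nearly linear bound is matched up to polylogarithmic factors by an algorithm with logarithmic messages, whose time at a small known fault rate $\beta$ is $O((1+\beta^2 n)\log^3\beta^{-1})$. At fault rates of order $\log^{-5} n$, a public hash function does not avoid the lower bound, but one fresh common random bit per time slot allows a constant-factor estimate of $n$ in polylogarithmic time.
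\end{abstract}

\section{Introduction}

Gossip is used in sensor and peer-to-peer networks because it asks little of the nodes. They need no names and no global knowledge, and no single node is essential. A basic task for such a network is to compute a separable function, that is, a sum with one term at each node.

Averaging algorithms return this sum divided by the unknown number of nodes $n$. Mosk-Aoyama and Shah \cite{ms} removed the normalization. Each node draws exponential random variables whose rate is its own term, and the network spreads their minima. On the complete graph this gives any constant accuracy in $O(\log n)$ time. It uses neither identities nor a common hash function. Without faults, then, private randomness makes sums about as easy as averages.

With faults the picture has been incomplete. Means and quantiles have fast gossip algorithms that withstand an adversary \cite{hkrs}. A minimum, on the other hand, is ruined by one false message. Is this a weakness of one statistic, or must every fast algorithm for sums be fragile?

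We show that the fragility is unavoidable for anonymous nodes that use short messages, make uniformly random calls, and have no bound on $n$. Take any such algorithm and run it without faults on $n$ nodes. An adaptive adversary with a small budget can then make any sufficiently larger network produce the same outputs at most of its nodes. For messages of polylogarithmic length, the imitation lasts nearly $\sqrt{n}$ time slots if the adversary corrupts only nodes. It lasts nearly $n$ slots if the adversary can also alter a small fraction of what each node receives. In $n$ slots a single node could sample most of the network by itself, so in the second case cooperation gains at most a polylogarithmic factor. The algorithm may use any amount of memory, computation and private randomness.

The difficulty lies in messages of $\log n$ or more bits. With these, nodes can invent names, look for repeated names, and amplify rare events. The messages in a small network are then far from any fixed distribution, and are correlated with what each node has already seen. We condition the small network on a limited amount of information about its whole execution, future included, so that these correlations almost vanish in every slot. After the conditioning, a typical node sees nearly what it would see in an infinite network. The adversary repairs the remaining difference.

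Two algorithms complement the lower bound. The first reads $n$ from the fluctuations of a histogram, and matches the nearly linear bound for bounded terms. The second uses a beacon, a source of common random bits that are revealed one at a time. It estimates $n$ within a constant factor in polylogarithmic time, at an inverse polylogarithmic fault rate for which the lower bound otherwise applies.

\subsection{Related work}

Estimation by minima goes back to Flajolet and Martin \cite{fm} and Cohen \cite{cohen}. Kempe, Dobra, and Gehrke \cite{kdg} compute sums by gossip when one node is distinguished. Varagnolo, Pillonetto, and Schenato \cite{vps} estimate the size of an anonymous network from the fluctuations of averages. Our first algorithm builds on that idea. The second resembles the counter of \cite{fm} with its hash function disclosed gradually. Gradual elimination is also a familiar defense in leader election \cite{feige}.

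Haeupler, Kaufmann, Ravi, and Schaller \cite{hkrs} give adversarially robust gossip algorithms for means and quantiles. Turning a mean into a sum requires knowing $n$. Chatterjee, Pandurangan, and Robinson \cite{cpr1,cpr2} estimate $\log n$ within a constant factor in fixed sparse networks with Byzantine nodes. Their model has persistent links, and their number of faults is polynomially smaller than $n$. We know of no earlier polynomial lower bound for approximate counting by random gossip with faults.

It is classical that deterministic anonymous nodes cannot tell a network from a larger one that covers it \cite{angluin}, and so can compute only functions of input frequencies \cite{hot}. Related arguments apply to randomized nodes on rings \cite{ir}. Doty and Eftekhari \cite{de} show that in a large population some agent terminates too early. None of these arguments rules out fast estimation by most of the nodes under random calls, since that is possible without faults.

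Conditioning to remove correlations is known as wringing \cite{ahlswede}, pinning \cite{montanari}, or correlation rounding \cite{rt}. We use a variational form whose potential is the entropy of one node's whole history. This choice controls all slots at once. The passage from small divergence to few changes follows Marton \cite{marton}, and Lemma \ref{lem:calls} is an entropy inequality of the type found in \cite{cll}.

\subsection{Organization}

Section \ref{sec:prelim} defines the model and states the results. Section \ref{sec:imitate} proves the imitation theorem, and Section \ref{sec:alg} analyzes the two algorithms. Section \ref{sec:appl} derives the lower bounds for counting. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries and Results}
\label{sec:prelim}

There are $n\ge 3$ nodes, numbered only for the analysis. All run the same program, which does not depend on $n$. Node $i$ has an input $x_i$, which determines its term $y_i\ge 1$.

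\noindent{\bf Goal.} The nodes are to estimate $y=\sum_i y_i$. The case in which all terms equal $1$ is {\em counting}.

\noindent{\bf Time model.} We use the synchronous push and pull mechanism of \cite{ms} on the complete graph. In each slot, every node first chooses one message, a finite binary string. Every node $i$ then calls a node $c_i\ne i$, chosen uniformly and independently, and the two ends of each call receive each other's messages. The {\em observation} of $i$ consists of the message {\em pulled} from $c_i$ and the multiset of messages of the nodes that called $i$.

The {\em history} of a node consists of its input and of its own messages and observations so far. At the end of each slot, a node holds either an estimate or no value. An algorithm is {\em deciding} if a node never changes its first estimate. A node may keep communicating after it decides.

\noindent{\bf Fault model.} The adversary is computationally unbounded. It knows everything that has happened, but not future random choices.

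\begin{definition}
A {\em $\beta$-node adversary} may make nodes permanently faulty in any slot, after the messages are chosen and before the calls are drawn. At most $\beta n$ nodes ever become faulty. The adversary chooses all messages delivered from faulty nodes.

A {\em $\beta$-link adversary} may in addition replace observations of nonfaulty nodes after seeing the calls. It does so for at most $\beta n$ nodes in any slot. For every node and every $t$, it does so in at most $\beta t$ of the first $t$ slots.
\end{definition}

The last restriction prevents the adversary from isolating a nonfaulty node.

\begin{definition}
\label{def:count}
An algorithm {\em counts in time $T(n)$} against a class of adversaries if there is a constant $\lambda$ such that the following holds for all large $n$, all adversaries in the class, and each $t\ge T(n)$. With probability at least $3/4$, at the end of slot $t$ at least $2n/3$ nodes are nonfaulty and hold estimates in $[n/\lambda,\lambda n]$.

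The algorithm {\em uses $b$ bits through time $t$} if, on $n$ nodes without faults, with probability at least $3/4$ no message of the first $t$ slots has more than $b$ bits.
\end{definition}

\begin{note}
\label{note:kernel}
The adversaries in our lower bounds look only at inputs, messages and calls. Given all of these, the private random tapes of the nonfaulty nodes are independent, and the law of each tape depends only on the history of its owner. So these nodes draw their next messages independently, each from a distribution determined by its history. The same holds for their estimates at a fixed time.
\end{note}

We write $H$, $I$ and $D$ for entropy, mutual information and Kullback--Leibler divergence, in nats. We write $\TV$ for total variation distance, and $h$ for the Hellinger metric, $h^2(p,q)=\sum(\sqrt{p}-\sqrt{q})^2$. Both $D$ and $h^2$ are jointly convex, and
\[
\TV\le h,\qquad h^2\le 2\,\TV,\qquad h^2\le D .
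\]
The letter $C$ denotes an absolute constant that may change between occurrences.

For a distribution $\mu$ on messages, let $\kappa(\mu)$ be the law of an observation in which the number of callers is Poisson with mean $1$ and all messages are independent samples from $\mu$. Coupling the samples one by one gives
\begin{equation}
\TV(\kappa(\mu),\kappa(\nu))\le 2\,\TV(\mu,\nu).
\label{e:kappa}
\end{equation}

\begin{lemma}
\label{lem:poisson}
Fix the messages of $n$ nodes, with empirical distribution $\mu$. Under uniform calls, the joint law of the observations of any $r\le 2$ nodes is within total variation $C/n$ of $\kappa(\mu)^{\otimes r}$.
\end{lemma}
\begin{IEEEproof}
The law $\kappa(\mu)^{\otimes r}$ arises as follows. Each of the $r$ nodes pulls from a uniform node among all $n$. Every node $j$ sends its message to each of them a Poisson$(1/n)$ number of times. All these choices are independent.

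In this experiment and in the real one, attach to $j$ its vector of calls to the $r$ nodes. If $j$ is one of them, also attach the node from which it pulls. In both experiments these data are independent over $j$ and determine the observations. For $j$ outside the $r$ nodes, both laws give mass $1/n+O(n^{-2})$ to each unit vector and total mass $O(n^{-2})$ to the other nonzero vectors. For $j$ among them, with probability $1-O(1/n)$ the vector is zero and the pull is uniform over the other $n-r$ nodes. Summing the distances over $j$ proves the lemma.
\end{IEEEproof}

\subsection{Contribution}

The main result holds for every algorithm in the model, whatever it computes.

\begin{theorem}
\label{thm:imitate}
There is an absolute constant $c>0$ with the following property. Fix an algorithm, inputs $\vec{x}$ for $n$ nodes, a set $B$ of estimates, $\theta\in[0,1]$, and integers $R,b\ge 1$. Suppose that without faults the following event $S$ has probability at least $1/10$: all messages of the first $R$ slots have at most $b$ bits, and at least $\theta n$ nodes hold estimates in $B$ at the end of slot $R$.

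Let $0<\beta\le 1/4$. Let $N\ge 4^b n^3$ be a multiple of $n$, and give $N$ nodes the inputs $\vec{x}$ repeated $N/n$ times. Then there is an adversary under which, with probability at least $9/10$, at least $(\theta-\beta)N$ nonfaulty nodes hold estimates in $B$ at the end of slot $R$, in each of these cases:
\begin{enumerate}
\item[(a)] a $\beta$-node adversary, if $R\le c\beta^2\sqrt{n}/b$;
\item[(b)] a $\beta$-link adversary, if $R\le c\beta^8 n/(b\ln n)^2$.
\end{enumerate}
\end{theorem}

The next theorem gives the consequences for counting, and hence for separable functions in general.

\begin{theorem}
\label{thm:lower}
Fix $0<\beta\le 1/4$.
\begin{enumerate}
\item[(a)] Suppose a deciding algorithm counts in time $T(n)$ and uses $b(n)$ bits through time $T(n)$. If it does so against $\beta$-node adversaries, then $T(n)>c\beta^2\sqrt{n}/b(n)$ for all large $n$. If it does so against $\beta$-link adversaries, then for all large $n$,
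\[
T(n)>\frac{c\beta^8\, n}{(b(n)\ln n)^2}.
\]
\item[(b)] Suppose an algorithm, deciding or not, uses $O(\log n)$ bits through time $n$ and counts in nondecreasing time $T(n)$ against $\beta$-node adversaries. Then $T(n)=n^{\Omega(1)}$.
\end{enumerate}
\end{theorem}

In the upper bound the terms are bounded, since the adversary can hide any one term.

\begin{theorem}
\label{thm:upper}
For $\epsilon,\delta\in(0,1)$ and $K\ge 1$ there are constants $\beta_0,C_0>0$ such that for each $0<\beta\le\beta_0$ there is a deciding algorithm with the following guarantee. Let $n\ge C_0\log\beta^{-1}$, and let all terms lie in $[1,K]$. Against any $\beta$-link adversary, with probability at least $1-\delta$, all but $\delta n$ of the nonfaulty nodes decide on values in $[(1-\epsilon)y,(1+\epsilon)y]$ within
\[
C_0\,(1+\beta^2 n)\log^3\beta^{-1}
\]
slots. Until then, messages have $O(\log(n/\beta))$ bits.
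\end{theorem}

A {\em beacon} gives all nodes the same fair bit at the end of each slot. The bit is independent of everything before it, including the actions of the adversary in that slot.

\begin{theorem}
\label{thm:beacon}
For $\delta\in(0,1)$ there are constants $\lambda,c_0>0$ and a deciding algorithm with a beacon such that the following holds for all large $n$. Against any $\beta$-link adversary with $\beta\le c_0/\log^5 n$, with probability at least $1-\delta$, all but $\delta n$ of the nonfaulty nodes decide on values in $[n/\lambda,\lambda n]$ within $O(\log^9 n)$ slots. Until then, messages have $O(\log^4 n)$ bits.
\end{theorem}

\noindent{\bf A comparison.} Fix the accuracy, a bound on the terms, and a sufficiently small constant $\beta$, and allow $O(\log n)$-bit messages. Without faults, sums take logarithmic time \cite{ms}. Against $\beta$-link adversaries, averages take constant time (Section \ref{ssec:avg}). Deciding on a sum against the same adversaries takes time between $\Omega(n/\log^4 n)$ and $O(n)$.

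\section{Imitating a Small Network}
\label{sec:imitate}

Fix the data of Theorem \ref{thm:imitate}. The {\em record} of a node is the sequence $(x,\xi_1,\dots,\xi_{2R+1})$. Here $x$ is its input, $\xi_{2t-1}$ and $\xi_{2t}$ are its message and observation in slot $t$, and $\xi_{2R+1}$ is the indicator that its final estimate lies in $B$. For odd $k$, let $p_k(\cdot\mid v)$ be the distribution from which the algorithm draws $\xi_k$ after the prefix $v=(x,\xi_1,\dots,\xi_{k-1})$, as in Note \ref{note:kernel}.

Let $Q$ be a law on records. Write $q_k(\cdot\mid v)$ for its conditional distributions and $\nu_t$ for the law of $\xi_{2t-1}$. Set $p_{2t}(\cdot\mid v)=\kappa(\nu_t)$, and define
\[
\eta_k=E_Q\,h^2\big(p_k(\cdot\mid v),\,q_k(\cdot\mid v)\big).
\]
If every $\eta_k$ were zero, $Q$ would describe a node of an infinite fault-free network. We first find a law $Q$ that has the outputs of the small network and for which every $\eta_k$ is small. We then show how an adversary enforces it.

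\subsection{Removing correlations}

The first lemma shows that a small bias in the calls is barely visible at a typical node.

\begin{lemma}
\label{lem:calls}
Let $\gamma$ be any law of the calls $(c_1,\dots,c_n)$ of one slot, and let $u$ be the uniform law. Let $\gamma^{(i)}$ and $u^{(i)}$ be the induced laws of the pair consisting of $c_i$ and the set of callers of $i$. Then
\[
\sum_{i=1}^n D(\gamma^{(i)}\|u^{(i)})\le 4\,D(\gamma\|u).
\]
\end{lemma}
\begin{IEEEproof}
Put $a=1/(n-1)\le 1/2$. Let $\pi$ be a distribution on $n-1$ points, with divergence $D_\pi$ from the uniform one. The numbers $\pi_i-a$ sum to zero, so Pinsker's inequality gives $\sum_i(\pi_i-a)^2\le\frac12(\sum_i|\pi_i-a|)^2\le D_\pi$. Using $\ln z\le z-1$,
\begin{equation}
\sum_i D(\mathrm{Ber}(\pi_i)\|\mathrm{Ber}(a))
= D_\pi+\sum_i(1-\pi_i)\ln\frac{1-\pi_i}{1-a}
\le D_\pi+\sum_i\frac{(\pi_i-a)^2}{1-a}\le 3D_\pi .
\label{e:ber}
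\end{equation}

View the pair at $i$ as a vector whose $j$th coordinate is $c_i$ for $j=i$, and $\one[c_j=i]$ otherwise. Under $u$ the coordinates are independent. Expand $D(\gamma^{(i)}\|u^{(i)})$ by the chain rule. By convexity, the $j$th term can only grow if we condition on all of $c_1,\dots,c_{j-1}$. Let $\pi$ be the law of $c_j$ under that conditioning. For fixed $j$, the node $i=j$ contributes $E\,D_\pi$. By \eqref{e:ber}, the other nodes together contribute at most $3E\,D_\pi$. Finally, the sum of $E\,D_\pi$ over $j$ is $D(\gamma\|u)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:pin}
For every $\alpha\in[1/n,1]$ there is a law $Q$ on records with the following properties. The input is distributed as a uniform entry of $\vec{x}$, all messages have at most $b$ bits, and $Q(\xi_{2R+1}=1)\ge\theta$. Moreover, there are numbers $\Delta_k\ge 0$ with $\sum_k\Delta_k\le 12Rb/(\alpha n)$ such that
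\[
\eta_k\le\Delta_k \quad (k \text{ odd}),\qquad
\eta_k\le C(\Delta_k+\alpha b)\quad (k\text{ even}).
\]
\end{lemma}
\begin{IEEEproof}
An execution of the $n$-node network consists of $2R+1$ blocks: all messages of slot $1$, all calls of slot $1$, and so on, and finally all the indicators. Let $\PP$ be its law without faults. We regard $S$ as a finite set of executions of positive probability.

For a law $\QQ$ on $S$, draw an execution $\omega$ from $\QQ$, and independently a uniform node $\iota$. Let $V$ be the record of $\iota$, and $X$ its input. A message has entropy at most $(b+1)\ln 2\le 2b$. Whatever $\QQ$ is, the number of callers of $\iota$ in a slot has mean exactly $1$. So this number has entropy at most $2\ln 2$, and given the number, the messages of the callers have conditional entropy at most $2b$. Hence
\[
0\le H_\QQ(V\mid X)\le R(6b+2)+1\le 9Rb .
\]

{\em Choice of the law.} Let $\QQ$ minimize the continuous function
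\[
\Psi(\QQ)=\alpha D(\QQ\|\PP)+H_\QQ(V\mid X)
\]
over all laws on $S$, and let $Q$ be the law of $V$. The first three properties hold by the definition of $S$. Comparing $\QQ$ with $\PP(\cdot\mid S)$ gives
\begin{equation}
D(\QQ\|\PP)\le\ln 10+9Rb/\alpha\le 12Rb/\alpha .
\label{e:div}
\end{equation}

Let $U$ be any finitely valued random variable generated from $\omega$, independently of $\iota$. Each conditional law $\QQ(\cdot\mid U)$ is again a law on $S$. Therefore
\[
\Psi(\QQ)\le E\,\Psi(\QQ(\cdot\mid U))
=\Psi(\QQ)+\alpha I(\omega;U)-I(V;U\mid X).
\]
Since $X$ is independent of $U$ and is a function of $V$, we obtain
\begin{equation}
I(V;U)\le\alpha H(U).
\label{e:key}
\end{equation}

Let $W_k$ denote the first $k-1$ blocks. Let $n\Delta_k$ be the expected divergence, between $\QQ$ and $\PP$, of the law of block $k$ given $W_k$. The chain rule and \eqref{e:div} give the bound on $\sum_k\Delta_k$. Let $V_k$ be the prefix of $V$ before $\xi_k$. It is a function of $(W_k,\iota)$.

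{\em Odd steps.} Under $\PP$, block $k$ has a product law given $W_k$. The divergence from a product law is at least the sum of the divergences of the marginals. So the law of $\xi_k$ given $(W_k,\iota)$ has expected divergence at most $\Delta_k$ from $p_k(\cdot\mid V_k)$. By convexity the same is true of its law given $V_k$. Thus $\eta_k\le\Delta_k$.

{\em Even steps.} Let $k=2t$, and let $\mu$ be the empirical distribution of the messages of slot $t$. Let $\kappa_i$ be the law that the observation of node $i$ would have, given $W_k$, if the calls were uniform. Consider the four laws
\[
q_k(\cdot\mid V_k),\qquad E[\kappa_\iota\mid V_k],\qquad
E[\kappa(\mu)\mid V_k],\qquad \kappa(\nu_t).
\]
We bound the expectation of $h^2$ between consecutive laws. For the first pair it is at most $4\Delta_k$, by Lemma \ref{lem:calls} applied given $W_k$, data processing, and convexity. For the second pair it is at most $C/n\le C\alpha$, by Lemma \ref{lem:poisson} and convexity.

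For the third pair, let $Z_0,Z_1,\dots$ be the slot-$t$ messages of further independent uniform nodes. Each $Z_j$ has law $\nu_t$. It is also a function of the record of its node, so \eqref{e:key} applies to it as well as to $V$. The divergence of the law of $(V_k,Z_0,\dots,Z_m)$ from the product of its marginals is therefore
\[
I(V_k;Z_0,\dots,Z_m)+\sum_{j=1}^m I(Z_j;Z_0,\dots,Z_{j-1})
\le \alpha b\,(m+1)(m+2).
\]
Now let $m$ be an independent Poisson variable with mean $1$. The right side has mean $7\alpha b$. Given $V_k$, the observation formed from $Z_0$ and the multiset $\{Z_1,\dots,Z_m\}$ has law $E[\kappa(\mu)\mid V_k]$. Under the product of the marginals it has law $\kappa(\nu_t)$. So the third expectation is at most $7\alpha b$. The triangle inequality for $h$ completes the proof.
\end{IEEEproof}

\subsection{Steering one node}

Consider a single node whose observations are drawn independently from the laws $\kappa(\nu_t)$. The procedure in Fig. \ref{fig:steer} keeps the law of its record below $Q$. Its parameter is a set $\cT$ of {\em tested} steps, which contains all odd steps. Dropping the node will correspond to making it faulty.

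\begin{figure}[htbp]
\hrulefill

\noindent{\bf Procedure STEER($\cT$)}

\noindent Let $x$ be a uniform entry of $\vec{x}$, and let $\Theta$ be uniform in $(0,1)$. Set $v=(x)$ and $L=1$. For $k=1,\dots,2R+1$, until the node is dropped:
\begin{enumerate}
\item[{\bf 1.}] Draw $\xi$ from $p_k(\cdot\mid v)$.
\item[{\bf 2.}] If $k\in\cT$, multiply $L$ by $q_k(\xi\mid v)/p_k(\xi\mid v)$. If now $L<\Theta$, drop the node.
\item[{\bf 3.}] If $k=2t\notin\cT$, draw $\xi'$ with law $q_k(\cdot\mid v)$, maximally coupled to $\xi$. If $\xi'\ne\xi$, a replacement is {\em requested}. If there have now been more than $\beta t$ requests, drop the node. Otherwise replace $\xi$ by $\xi'$.
\item[{\bf 4.}] Append $\xi$ to $v$.
\end{enumerate}
\hrulefill
\caption{Steering the record of one node.}
\label{fig:steer}
\end{figure}

\begin{lemma}
\label{lem:steer}
In STEER($\cT$), the probability of reaching a prefix $v$ without being dropped is at most $Q(v)$. The probability of a request in slot $t$ is at most $\sqrt{\eta_{2t}}$. The probability of ever being dropped is at most
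\[
6\Big(\sum_{k\in\cT}\eta_k\Big)^{1/2}
+\frac{1}{\beta}\sum_{t:\,2t\notin\cT}\frac{\sqrt{\eta_{2t}}}{t}.
\]
\end{lemma}
\begin{IEEEproof}
Let $P'$ be the law of the process in which the node is never dropped, stopped if $L$ reaches $0$. It uses $p_k$ at tested steps and $q_k$ at the others. Let $L_k$ be the value of $L$ after step $k$. For a prefix $v$ ending with step $k$ we have $P'(v)L_k(v)\le Q(v)$. Survival requires $\Theta\le L_k(v)$, which proves the first claim. The second follows from the first and $\TV\le h$.

Let $Y_t$ indicate a request in slot $t$. A drop in line 3 implies $\sum_t Y_t/t>\beta$. Markov's inequality bounds its probability by the second term in the lemma.

A drop in line 2 has probability at most $E_{P'}[1-\min_{k\ge 0}L_k]$. Put $\Gamma=\sum_{k\in\cT}\eta_k$. We may assume $\Gamma\le 1$. At a tested step, let $h_k$ be the Hellinger distance between $p_k(\cdot\mid v)$ and $q_k(\cdot\mid v)$. Given the past, $\sqrt{L_{k-1}}-\sqrt{L_k}$ has mean $\frac12\sqrt{L_{k-1}}\,h_k^2$ and second moment at most $L_{k-1}h_k^2$. Also $E_{P'}[L_{k-1}h_k^2]\le\eta_k$.

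Let $\tau$ be the first step with $L_\tau<1/4$. Write $1-\sqrt{L_{k\wedge\tau}}$ as the sum of an increasing predictable process and a martingale. Before $\tau$ we have $\frac12\sqrt{L}\le L$, so the increasing part has mean at most $\Gamma$. The martingale has variance at most $\Gamma$. By Doob's $L^2$ inequality,
\[
E_{P'}\max_k\big(1-\sqrt{L_{k\wedge\tau}}\big)\le\Gamma+2\sqrt{\Gamma}\le 3\sqrt{\Gamma}.
\]
Finally, $1-\min_k L_k$ is at most twice this maximum. Indeed, if $\tau$ occurs then the maximum exceeds $1/2$, and otherwise we use $1-L\le 2(1-\sqrt{L})$.
\end{IEEEproof}

Let $\sigma_t(m)$ be the probability that the node survives step $2t-1$ with message $m$. By Lemma \ref{lem:steer}, $\sigma_t\le\nu_t$. Define the {\em displayed} message of slot $t$ to be $\xi_{2t-1}$ if the node survives that step. Otherwise let it be a fresh sample from the distribution proportional to $\nu_t-\sigma_t$. The displayed message then has law exactly $\nu_t$. Thus a large population of steered nodes supplies the very observations that each of them was assumed to receive.

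\subsection{Proof of Theorem \ref{thm:imitate}}

{\em Parameters.} In case (a), test all steps and take $\alpha=n^{-1/2}$. Lemma \ref{lem:pin} gives $\sum_k\eta_k\le CRb/\sqrt{n}\le Cc\beta^2$.

In case (b), test only the odd steps and take $\alpha=\sqrt{R/n}/\ln n$, which lies in $[1/n,1]$. Put $\zeta=b\ln n\sqrt{R/n}$, so that $\sqrt{\zeta}\le c^{1/4}\beta^2$. Then $\sum_k\Delta_k\le 12\zeta$ and $\alpha b\ln^2 n=\zeta$. Hence $\eta_{2t}\le C\zeta$ for each $t$, and by the Cauchy--Schwarz inequality
\[
\sum_{t=1}^R\frac{\sqrt{\eta_{2t}}}{t}
\le C\Big(\sum_k\Delta_k\Big)^{1/2}+C\sqrt{\alpha b}\,\ln n\le C\sqrt{\zeta}.
\]

In both cases, for small $c$, Lemma \ref{lem:steer} bounds by $\beta/4$ both the probability of a drop and the probability of a request in any given slot. In both cases also $R\le c\beta n$.

{\em The adversary.} We first ignore the two limits of $\beta N$, on faulty nodes and on replacements per slot. The adversary runs one copy of STEER for each of the $N$ nodes, starting from that node's input and using independent auxiliary randomness. For as long as it can, it keeps the prefix of the copy equal to the true history of the node.

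At an odd step, line 1 uses the symbol that the node itself produces. At step $2t$, the adversary knows the conditional law of the node's observation given everything before the calls. It draws a symbol $\xi$ with law $\kappa(\nu_t)$, maximally coupled to the actual observation, and uses it in line 1. If $\xi$ differs from the actual observation, we call the node {\em spoiled}. From then on the adversary continues that copy with its own randomness. If the node is not spoiled, any replacement made in line 3 is applied to its actual observation.

A node that is dropped or spoiled is made faulty before another of its messages is delivered. Faulty nodes send the displayed messages of their copies. So the messages delivered in each slot are exactly the $N$ displayed messages. The last step, $k=2R+1$, requires no action and is used only in the analysis. In case (a) no observation is ever replaced. In case (b), line 3 enforces the limit for each node.

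{\em Concentration.} Given its input, each copy has exactly the law of STEER. Consider two copies, and condition on the past. At odd steps they move independently. At even steps, by Lemma \ref{lem:poisson}, the two actual observations are within total variation $C/N$ of being independent. So the two symbols $\xi$ are within $C/N$ of $\kappa(\nu_t)^{\otimes 2}$. Over all steps, the pair of copies is therefore within $CR/N$ of an independent pair.

It follows that, for any event concerning one copy, the fraction of copies in which it occurs has variance at most $CR/N$. The mean of this fraction is the probability of the event in STEER, because the inputs repeat $\vec{x}$.

Let $\mu_t$ be the empirical distribution of the displayed messages of slot $t$. There are fewer than $2^{b+1}$ possible messages, so $E\,\TV(\mu_t,\nu_t)\le C2^b\sqrt{R/N}$. By Lemma \ref{lem:poisson} and \eqref{e:kappa}, the probability that a given node is ever spoiled is at most
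\[
CR\cdot 2^b\sqrt{R/N}\le C(R/n)^{3/2}\le Cc\beta .
\]
So at most $\beta N/4$ nodes are spoiled, except with probability $Cc$.

Now consider $R+2$ events: a drop; a request in slot $t$, for each $t$; and survival to the end with $\xi_{2R+1}=1$. The last has probability at least $\theta-\beta/4$, since survival with $\xi_{2R+1}=0$ has probability at most $1-\theta$. By Chebyshev's inequality, all $R+2$ fractions are within $\beta/4$ of their means, except with probability $CR^2/(\beta^2N)\le Cc^2$.

For small $c$, all these bounds hold together with probability at least $9/10$. When they do, fewer than $\beta N$ nodes are faulty, and fewer than $\beta N$ observations are replaced in each slot. Moreover, at least $(\theta-\beta)N$ nodes are neither dropped nor spoiled and hold estimates in $B$. To obtain a legal adversary, let it stop interfering if it is about to exceed a limit. This changes nothing on the event just described, and Theorem \ref{thm:imitate} follows.

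\section{Function Computation with Faults}
\label{sec:alg}

Both algorithms use only pulled messages, and replace a malformed message by a fixed legal one. In the analysis, a faulty node keeps running the algorithm internally, and only its outgoing messages are changed. A pull is {\em bad} if the called node is faulty or the observation is replaced.

We use two facts repeatedly. First, each node is called once per slot in expectation. So, given the past, the number of pulls from faulty nodes in a slot is a sum of independent indicators with mean at most $\beta n$. Second, we can compare the real execution with a {\em reference} execution that has the same random choices and no faults.

\subsection{Without common randomness}

If the nodes choose among $G$ labels at random, the label frequencies have relative fluctuations of order $\sqrt{G/n}$. The algorithm in Fig. \ref{fig:hist} doubles $G$ until these fluctuations exceed what the adversary can produce. Its parameters are
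\[
J=\lceil 2\log_2\beta^{-1}\rceil,\qquad s=\Lambda\beta J,\qquad G_0=\Lambda J .
\]
The integer $\Lambda$ is chosen large in terms of $\epsilon$, $\delta$ and $K$. After that, $\beta_0$ is chosen small and $C_0$ large.

\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm HIST}

\noindent For $G=G_0,2G_0,4G_0,\dots$, each node $i$ runs the following phase.
\begin{enumerate}
\item[{\bf 1.}] Draw a uniform label from $\{1,\dots,G\}$ and send it for $G$ slots. Set $w_i(g)=0$ if label $g$ was pulled in these slots, and $w_i(g)=1$ otherwise.
\item[{\bf 2.}] For each $g$ in turn, repeat for $J$ slots: send $w_i(g)$, and replace it by the mean of itself and the pulled number.
\item[{\bf 3.}] Let $d_i=\frac1G\sum_g|w_i(g)-(1-1/G)^G|$. For $G$ slots, send $d_i$ and $y_i$, rounded to multiples of $2^{-J}$. Let $\hat{d}_i$ be the median of the pulled values of $d$, and $\hat{a}_i$ the mean of the pulled terms.
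\item[{\bf 4.}] If still undecided and $\hat{d}_i\ge s$, decide on $\hat{a}_i\cdot 2G/(\pi e^2\hat{d}_i^{\,2})$.
\end{enumerate}
\hrulefill
\caption{Computing a sum from the fluctuations of a histogram.}
\label{fig:hist}
\end{figure}

Put $\rho=\epsilon/1000$. In phase $G$, let $d=e^{-1}\sqrt{2G/(\pi n)}$ and $\bar{d}=\max(d,s)$.

\begin{lemma}
\label{lem:phase}
In a phase with $G\le n$, we have $\frac1n\sum_i|d_i-d|\le 3\rho\bar{d}$, except with probability $C\rho^{-1}(G^{-1/2}+\sqrt{G/n})$.
\end{lemma}
\begin{IEEEproof}
Let $a_g$ be the mean over $i$ of $w_i(g)$ after step 1 of the reference execution. Let $w^0_i(g)$ be the reference value after step 2, and put $\bar{p}=(1-1/G)^G$. The quantity to be bounded is at most
\[
\Big|\frac1G\sum_g|a_g-\bar{p}|-d\Big|
+\frac{1}{nG}\sum_{i,g}|w^0_i(g)-a_g|
+\frac{1}{nG}\sum_{i,g}|w_i(g)-w^0_i(g)| .
\]
We bound each term by $\rho\bar{d}$.

{\em The labels.} Let $n_g$ nodes draw label $g$. Put $z_g=Gn_g/n-1$, so that $Ez_g^2\le G/n$. Given the labels, $a_g$ is a mean of $n$ independent indicators, each with expectation within $G/n$ of $(1-n_g/n)^G$. As a function of $z_g$, this power has value $\bar{p}$ and derivative $-e^{-1}+O(1/G)$ at $0$, and its second derivative lies in $[0,1]$. Hence
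\[
E|a_g-\bar{p}+e^{-1}z_g|\le C(G/n+n^{-1/2}).
\]

We use the $L^1$ Berry--Esseen bound \cite{cgs}. It concerns a standardized sum of $n$ i.i.d. variables with variance $\sigma^2$ and third absolute central moment $m_3$. The mean of any $1$-Lipschitz function of the sum is within $Cm_3/(\sigma^3\sqrt{n})$ of its standard normal mean. This gives $e^{-1}E|z_g|=d+O(G/n+n^{-1/2})$.

Changing one label changes $\frac1G\sum_g|z_g|$ by at most $2/n$. By the Efron--Stein inequality, its variance is at most $2/n$. So the first term has mean at most $C(G/n+n^{-1/2})$, and we apply Markov's inequality at the level $\rho d$.

{\em The averaging.} Condition on step 1 and fix $g$. After $j$ averaging slots of the reference execution, let $v_j$ be the expected mean square of the deviations from $a_g$. Let $u_j$ be the expected square of their mean. That mean is a martingale that starts at $0$ and has increments of variance at most $1/n$. So $u_j\le J/n$.

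For any $n$ numbers, the average product of two with distinct indices is at most the square of their mean. Therefore $v_{j+1}\le(v_j+u_j)/2$, and $v_J\le 2^{-J}+J/n\le\beta^2+J/n$.

Different labels use disjoint slots. So the second term is a mean of $G$ conditionally independent variables, each with second moment at most $\beta^2+J/n$. By Chebyshev's inequality it is at most $2\sqrt{\beta^2+J/n}$, except with probability $1/G$. Since $\beta\le s/\Lambda$ and $J\le G/\Lambda$, this is at most $\rho\bar{d}$ for large $\Lambda$.

{\em The faults.} Let $e_i(g)\in[0,1]$ be the current difference, in absolute value, between the two executions. A bad pull adds at most $2$ to $\sum_{i,g}e_i(g)$. Apart from bad pulls, an averaging slot for label $g$ adds at most $\frac12\sum_i(e_{c_i}(g)-e_i(g))$. Given the past, this has mean $0$ and variance at most $n$.

Steps 1 and 2 last $(J+1)G$ slots. So the final sum is at most $4\beta n(J+1)G$ plus a martingale of variance at most $CnJG$. Since $J\le G$, the third term is at most $4\beta(J+1)$ plus a variable of mean absolute value at most $Cn^{-1/2}$. The former is at most $\rho s/2$ for large $\Lambda$. To the latter we apply Markov's inequality at the level $\rho d/2$.
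\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Consider the phases up to and including the first with $d\ge 2s$. They have $G\le\max(G_0,100s^2n)\le n$. The failure probabilities in Lemma \ref{lem:phase} form two geometric series. Their total is at most $C\rho^{-1}(G_0^{-1/2}+\sqrt{G_0/n}+s)\le\delta/2$.

Suppose the bound of the lemma holds in phase $G$. Then all but $n/10$ nodes have a rounded $d_i$ within $31\rho\bar{d}$ of $d$. In step 3, each pull reaches an exceptional or faulty node with conditional probability at most $1/4$. The phase ends by slot $2(J+2)G$, so a nonfaulty node has had at most $2\beta(J+2)G$ observations replaced. This is an arbitrarily small fraction of $G$ when $\beta_0$ is small.

By the Azuma--Hoeffding inequality, a given node is therefore faulty or satisfies
\begin{equation}
|\hat{d}_i-d|\le 31\rho\bar{d},\qquad |\hat{a}_i-y/n|\le\epsilon/3 ,
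\label{e:good}
\end{equation}
except with probability $Ce^{-c'G}$, where $c'>0$ depends only on $\epsilon$ and $K$. Sum over the phases and apply Markov's inequality. With probability at least $1-\delta$, all but $\delta n$ nonfaulty nodes satisfy \eqref{e:good} in every phase considered.

Such a node does not decide while $d<s/2$, and it has decided once $d\ge 2s$. When it decides, $\bar{d}\le 2d$, so $\hat{d}_i=(1\pm 62\rho)d$. Its estimate equals $\hat{a}_i\,n\,(d/\hat{d}_i)^2$. Since $y/n\ge 1$, this is within a factor $1\pm\epsilon$ of $y$. The time is $O(J\max(G_0,s^2n))=O(J^2+\beta^2J^3n)$, and a message of phase $G$ has $O(J+\log G)$ bits.
\end{IEEEproof}

\subsection{With a beacon}

In the algorithm of Fig. \ref{fig:halve}, the number of tokens doubles in each slot, and the beacon then deletes about half of them. Genuine tokens die out after about $\log_2 n$ slots. A forged token has no advantage over a genuine one, because the adversary cannot tell which strings will survive.

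\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm HALVE}

\noindent For $k=1,2,\dots$, with $\ell=\Lambda k^3$, each node runs the following phase.
\begin{enumerate}
\item[{\bf 1.}] Start a list containing one token, a uniform $k$-bit string.
\item[{\bf 2.}] For $j=1,\dots,k$: send the list and append the pulled list, keeping duplicates. If the list has more than $\ell$ tokens, empty it. Then delete the tokens whose $j$th bit differs from the beacon bit of this slot.
\item[{\bf 3.}] For $\Lambda k^2\ell^2$ slots, send the length of the list. If still undecided and the mean of the pulled lengths is below $1/2$, decide on $2^k$.
\end{enumerate}
\hrulefill
\caption{Counting with a beacon.}
\label{fig:halve}
\end{figure}

\begin{IEEEproof}[Proof of Theorem \ref{thm:beacon}]
We choose $\lambda$ large, then the integer $\Lambda$ large, and then $c_0$ small. Consider the phases up to the first with $2^k\ge\lambda n/2$. All of them have $2^k<\lambda n$. In the reference execution, lists are never emptied for being too long.

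{\em The reference execution.} Let $r_i$ be the vector that counts the copies of each node's token that node $i$ would hold after $j$ slots if nothing were deleted. Its entries sum to $2^j$, and one slot replaces it by $r_i+r_{c_i}$. Put $a_j=2^{-j}E\|r_i\|^2$, and $u_j=2^{-j}E\langle r_i,r_{i'}\rangle$ for $i\ne i'$. Then $a_0=1$, $u_0=0$, and
\[
a_{j+1}=a_j+u_j,\qquad u_{j+1}\le 2u_j+3a_j/n .
\]
The second relation holds because three of the four inner products in the expansion can have equal indices, each with probability at most $1/(n-1)$. By induction, $u_j\le 3(2^j-1)a_j/n$ and $a_j\le\exp(3\cdot 2^j/n)$.

Tokens survive $j$ slots independently of one another and of the calls, each with probability $2^{-j}$. So a list length has mean $1$ and second moment at most $1+a_j$. The mean length over all nodes has variance at most $a_j/n+u_j$.

By Chebyshev's inequality, the final mean length is at least $7/8$ in all phases with $2^k\le n/\lambda$, except with total probability $C/\lambda$. In the last phase considered, no token survives, except with probability $2/\lambda$.

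{\em The faults.} Let $e_i$ be the size of the symmetric difference between the real and reference lists of $i$, as multisets. Let $z_i$ be the reference length after appending. If $z_i\le\ell/2$, emptying a real list longer than $\ell$ cannot increase $e_i$. A real list that is kept has at most $\ell$ tokens. So, just before the beacon bit, the new difference is at most
\[
e_i+e_{c_i}+2\ell\,\one[\text{the pull is bad}]+z_i\,\one[z_i>\ell/2].
\]
The last term has mean at most $8(1+e^{3\lambda})/\ell$. The beacon bit is independent of both lists, so it halves the difference in expectation. At the end of step 2, therefore,
\[
E\Big[\frac1n\sum_i e_i\Big]\le Ck\big(\beta\ell+e^{3\lambda}/\ell\big).
\]
The sum of these bounds over the phases is at most $C(c_0\Lambda+e^{3\lambda}/\Lambda)$ for large $n$. So, except with arbitrarily small probability, the real and reference mean lengths differ by at most $1/8$ in every phase.

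{\em The decision.} Let $t=\Lambda k^2\ell^2$. The true lengths at the $t$ nodes that a node calls in step 3 are i.i.d. in $[0,\ell]$. Their expectation is within $\ell/n$ of the real mean length. For large $n$, their average is within $1/8$ of that mean, except with probability $C/(\Lambda k^2)$.

The phase ends by slot $2kt$. So bad pulls shift the average by at most $C\beta k\ell$ in expectation, and by more than $1/8$ with probability at most $C\beta k\ell$. Both probabilities have arbitrarily small sums over the phases.

By Markov's inequality, with probability at least $1-\delta$, all but $\delta n$ nonfaulty nodes see an average of at least $1/2$ whenever $2^k\le n/\lambda$, and of at most $3/8$ in the last phase. These nodes decide on values in $[n/\lambda,\lambda n]$. Phase $k$ has $O(k^8)$ slots and messages of $O(k^4)$ bits, which gives the stated bounds.
\end{IEEEproof}

\begin{note}
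Without faults, the beacon can be replaced by a sequence of zeros. The tokens are uniform, so the law of the list lengths does not change. Thus the requirement to decide is not by itself the source of the lower bound.
\end{note}

\section{Applications}
\label{sec:appl}

We now derive Theorem \ref{thm:lower} from Theorem \ref{thm:imitate}, and compare counting with averaging.

\subsection{Deciding algorithms}
\label{ssec:decide}

Suppose that $T(n)$ violates one of the bounds in Theorem \ref{thm:lower}(a) for some large $n$. Take $R=T(n)$, $B=[n/\lambda,\lambda n]$ and $\theta=2/3$. By Definition \ref{def:count}, the event $S$ has probability at least $1/2$.

Apply Theorem \ref{thm:imitate} with some $N>\lambda^2n$. With probability at least $9/10$, more than $N/3$ nodes decide on values below $N/\lambda$. They never change these values, so the algorithm does not count on $N$ nodes. This proves part (a).

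Since $N$ may be arbitrarily large, the constant factor plays no role. The same bounds hold if the estimate need only lie between two finite functions of $n$ that tend to infinity. In particular, they hold for estimating $\log n$ within a constant factor.

\subsection{Estimates that may be revised}

In \cite{ms}, estimates evolve, and need only be accurate from some time on. Suppose an algorithm uses $b=\lceil a\log_2 n\rceil$ bits through time $n$, for a constant $a$. Put $R=\lfloor c\beta^2\sqrt{n}/b\rfloor$ and $N=4^bn^3\le 4n^{2a+3}$.

If $T(N)\le R$, then also $T(n)\le R$. For large $n$, Theorem \ref{thm:imitate}(a) then makes more than $N/3$ nodes wrong at the end of slot $R$, with probability at least $9/10$. This contradicts $T(N)\le R$. Hence $T(4n^{2a+3})>R$ for all large $n$, which proves part (b).

\subsection{Common randomness}

Suppose the nodes share a random string, such as a hash function, which the adversary sees at the start. If $S$ has probability at least $1/2$, then with probability at least $4/9$ over the string its conditional probability is at least $1/10$. Apply Theorem \ref{thm:imitate} separately for each such string. The large network then fails with probability at least $2/5$, so Theorem \ref{thm:lower} remains true.

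Now suppose that messages have polylogarithmic length, and that a network of $m$ nodes need only tolerate link adversaries of rate $c_0/\log^5 m$. For $N=4^bn^3$, this rate is still inverse polylogarithmic in $n$. The argument of Section \ref{ssec:decide} shows that deciding takes time $n/\log^{O(1)}n$, even with a public hash function. By Theorem \ref{thm:beacon}, a beacon reduces the time to $\log^{O(1)}n$ against the same adversaries.

\subsection{Comparison with averaging}
\label{ssec:avg}

Let the terms lie in $[1,K]$, and let each node average the terms that it pulls in the first $t$ slots. Against a $\beta$-link adversary, the expected fraction of these pulls that are bad is at most $3\beta$. The expected error is therefore $O(K(\beta+t^{-1/2}+1/n))$. So for fixed accuracy, small $\beta$ and large $n$, most nodes obtain the average in constant time, and the terms may be rounded to a constant number of bits.

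The average is unchanged when the input is repeated. Theorem \ref{thm:imitate} shows that a property of this kind is necessary for any function. If most nodes decide within the time bounds of that theorem, then some answer that is acceptable for $\vec{x}$ must also be acceptable for each sufficiently large repetition of $\vec{x}$. In this sense, faults restore for fast randomized algorithms the limitation known for deterministic ones \cite{hot}.

\section{Conclusions and Future Work}
\label{sec:conc}

In anonymous random gossip with short messages and no bound on the network size, private randomness computes sums quickly, but not under a constant rate of adaptive faults. For deciding algorithms, bounded terms, and link adversaries of a small constant rate, the optimal time is linear up to polylogarithmic factors.

Several questions are not settled here. For node adversaries of a constant rate, our bounds leave a gap between about $\sqrt{n}$ and $n$. The dependence on $\beta$ is not tight. We conjecture that $1+\beta^2n$ is the right order up to logarithmic factors, which would put the threshold for polylogarithmic time near $\sqrt{n}$ faults.

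The imitation uses $N\ge 4^bn^3$ nodes, so it says nothing when the nodes know a smaller bound on their number. The proof also needs faults to be chosen adaptively, and messages to be fixed before the calls. It would be interesting to know whether a faulty set fixed in advance, or interaction within a call, allows the nodes to build their own beacon.

\end{document}
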